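# One Addition Brings Back the Divisors: Fingerprinting Sums of Shifted Files

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fingerprint is a short random summary of a file. Andoni, Goldberger, McGregor and Porat showed that fingerprints that are linear and support cyclic shifts have optimal size roughly $D(n)$, the number of divisors of the file length. Their bound is tied to this algebraic model: non-linear fingerprints compare two files up to a shift in polylogarithmic space for every $n$.

We ask whether the divisors matter when the fingerprint is arbitrary and only a constant number of operations must be supported. We show that one addition is enough. The task is to decide, from fingerprints of $x$ and $y$ and a third file $z$ given in full, whether $z$ is a shift of $x$ plus a shift of $y$. For integer files over an alphabet of polynomial size $m\ge n^9$, the optimal size among *all* randomized fingerprints is $\sqrt{D(n)}$, up to polylogarithmic factors in $n$. The same holds for translations by any abelian group of order $n$, with $D(n)$ replaced by the number of cyclic subgroups.

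For binary files under XOR, the algebraic model is optimal up to squaring. Let $G$ be any group of coordinate permutations. If an $s$-bit fingerprint can verify one sum of two files under given permutations from $G$, then there is a linear, $G$-homomorphic fingerprint of $O(s^2\log(n|G|))$ bits.

**Categories and Subject Descriptors:** F.2.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**Keywords:** fingerprinting; cyclic shifts; communication complexity; almost-periodicity; lower bounds

## 1. INTRODUCTION

Fingerprints let one compare files without transmitting them. The most useful ones also let one operate on a file after it has been discarded. The Karp–Rabin fingerprint [12], for instance, is linear. Andoni, Goldberger, McGregor and Porat [1] designed a linear fingerprint from which one can also compute the fingerprint of any cyclic shift. It has size $D(n)\operatorname{polylog}n$, and they proved that this is nearly optimal among sketches with both properties. The cost of compression thus depends on how the length factors.

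This dependence later turned out to be avoidable. Golan, Kociumaka, Kopelowitz, Porat and Uznański [7] gave a non-linear sketch of size $t\operatorname{polylog}n$ that compares two files up to a shift and $t$ mismatches. As Chang et al. [2] observe, the lower bound of [1] gives no general lower bound for problems about shifts. Its proof performs long sequences of exact operations on a sketch, adding up as many as $n$ shifted copies of a file. One may therefore suspect that the divisors are an artifact of the model.

**Superpositions.** We test this suspicion on the simplest task that involves both shifts and addition. Let $[m]=\{0,\dots,m-1\}$ and let $\sigma^g$ denote the cyclic shift by $g$. We call $z\in\mathbb Z^n$ a *superposition* of $x,y\in[m]^n$ if
$$z=\sigma^g x+\sigma^h y\quad\text{for some } g,h.$$
This is what a receiver records when two periodic signals arrive with unknown phases.

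A *fingerprint of size* $s\ge1$ is any random function $F:[m]^n\to\{0,1\}^s$, chosen with public randomness. It *tests superpositions* if a verifier holding $F(x)$, $F(y)$ and $z$ decides whether $z$ is a superposition, with probability at least $2/3$ on every input. In the variant with *given shifts*, the verifier also receives $g,h$ and checks that one equation. We assume nothing about the form of $F$ or the running times.

The definitions make sense for files indexed by any finite abelian group $G$, with $(\sigma^gx)_i=x_{i-g}$. The case $G=\mathbb Z_k^2$ describes translations of images, a direction suggested in [1]. We write $D(G)$ for the number of cyclic subgroups of $G$, so that $D(\mathbb Z_n)=D(n)$.

Addition is over the integers unless stated otherwise. The alphabet in [1] is written $\mathbb Z_m$, but integer addition is the operation that their sketch respects. Section 4.3 shows that the distinction matters.

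**Linearity in Sketching.** Several results convert general algorithms into linear sketches when many additions must be supported. Li, Nguyen and Woodruff [14] do so for very long turnstile streams. Hosseini, Lovett and Yaroslavtsev [10] do so for modular sums held by $\Omega(n)$ players. Here only two files are compressed, and one fingerprint has to serve every shift.

### 1.1 Our Results and Discussion

We prove three results. In the first two, $G$ is any abelian group of order $n\ge2$, and the shifts may be given or unknown.

1. *Superposition Sketch:* For $m\le\operatorname{poly}(n)$, a linear fingerprint of size $O(\sqrt{D(G)}\log^2n)$ tests superpositions.

2. *Superposition Lower Bound:* For $m\ge n^9$, every fingerprint that tests superpositions has size $\Omega(\sqrt{D(G)/\log n})$. This is our main result.

For these alphabets the optimal size is therefore $\sqrt{D(n)}$ for strings and $\sqrt k$ for $k\times k$ images, up to polylogarithmic factors.

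The lower bound also applies when $z$ is fingerprinted as well. This is an ordinary three-player simultaneous communication problem for a total function. With $m=n^9$, its complexity is $O(\log n)$ when $n$ is prime and $n^{\Omega(1/\log\log n)}$ when $n$ is a product of the first primes. So the non-monotonic behavior found in [1] occurs with no restriction on the messages.

3. *From One Addition to Many:* Let $G$ be any group of permutations of the coordinates of $\mathbb F_2^n$. If a fingerprint of size $s$ tests superpositions under XOR with given permutations, then there is a linear, $G$-homomorphic fingerprint of size $O(s^2\log(n|G|))$. For cyclic shifts the square is necessary.

## 2. TECHNIQUES AND PRELIMINARIES

### 2.1 Our Techniques

The sketch is the easier half. It combines the roots of unity of [1] with the baby-step giant-step idea used for shifts by Crouch and McGregor [5]. An equation may be shifted as a whole before it is checked. We use this freedom to let $x$ move in one part of the group and $y$ in a complementary part, each carrying about $\sqrt{D(G)}$ cyclic subgroups.

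For the lower bound, fix both fingerprints and let $X,Y$ be random files consistent with them. We want an error vector $\xi$ such that $X+\xi$ has nearly the same distribution as $X$, since the verifier cannot notice such an error. For a linear fingerprint one would look in the kernel. For a pseudorandom fingerprint no such vector need exist.

We therefore replace $X,Y$ by distributions that nearly maximize the verifier's advantage minus a charge for missing entropy. One unit of advantage is worth $\kappa=O(s)$ units of entropy. Structure that is useless to the verifier does not survive this optimization.

To study the new pair, we hide a random vector $W$ and repeatedly reveal $W+\sigma^gX$ and $W-\sigma^hY$, using fresh samples and shifts. Let $U_j$ be the sum of the amounts of information about $W$ that the two observations carry after $j$ rounds. Let $\iota_j$ be the information that they share with each other. We show that, up to small errors,
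$$U_{j+1}\le U_j-2\iota_j\qquad\text{and}\qquad U_j=O(\kappa\sqrt{\iota_j}).$$
The second inequality is the main step. If it failed, blurring $X$ or $Y$ by the remaining uncertainty in $W$ would improve the objective.

Together they give $U_j=O(\kappa^2/j)$. After polynomially many rounds we have learned only $O(\kappa^2\log n)$ bits, and further observations are nearly useless. Hence $X$ is nearly invariant under every shift of the difference of two plausible values of $W$. Hiding one bit per divisor in $W$ then gives the theorem.

Several ingredients come from earlier work. Fixing messages to obtain independent summands is as in [10]. Conditioning on random translates is the sampling idea of Croot and Sisask [4]. Optimizing a functional with an entropy penalty follows Gowers, Green, Manners and Tao [8]. The first inequality above underlies the pinning lemma [15, 17], and our last use of Pinsker's inequality is as in Raghavan [16].

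The resulting lemma is an almost-periodicity statement. The closest such results are those of Sanders [18] and their recent improvements by Fei [6] and by Hosseini, Kelley and Lovett [9]. The latter use an exponential approximation argument of Lee [13], which is related to our entropy penalty. We need a statement for integer boxes and all shifts at once, and we prove it directly.

### 2.2 Number Theory and Information Theory Preliminaries

Let $\zeta=e^{2\pi i/n}$. Two characters of $G$ are in the same *class* if they generate the same group of characters. Equivalently, $\chi'=\chi^t$ for some $t$ coprime to $n$, so that an automorphism of $\mathbb Q(\zeta)$ takes one to the other. The character group is isomorphic to $G$, so there are $D(G)$ classes.

**Lemma 1 (Ramanujan Sums).** *For a class $K$, let $r_K=\sum_{\chi\in K}\chi$. The $r_K$ are linearly independent integer vectors, and any sum of distinct ones has entries of magnitude at most $n$. Moreover,*
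$$\sum_{g\in G}r_K(g)\,\sigma^g r_{K'}=\begin{cases}n\,r_K&\text{if }K=K',\\0&\text{otherwise.}\end{cases}$$

*Proof.* The entries of $r_K$ are algebraic integers fixed by every automorphism, and hence integers. The other claims hold because there are $n$ characters, they are orthogonal, and their values have modulus one. □

**Example 1.** *For $G=\mathbb Z_6$ the four vectors are $(1,1,1,1,1,1)$, $(1,-1,1,-1,1,-1)$, $(2,-1,-1,2,-1,-1)$ and $(2,1,-1,-2,-1,1)$.*

The next fact follows from the quantitative form of Linnik's theorem [11, Chapter 18].

**Lemma 2 (Primes in a Progression).** *There is a constant $L$ such that, for all large $n$, at least $n^5$ primes $q\equiv1\pmod n$ lie between $n^3$ and $n^L$.*

Entropies are measured in nats, and all random variables whose entropy we take have finite support. We use two standard inequalities [3]. Pinsker's inequality is $d_{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$. Fano's inequality says that if $W$ is uniform on $\mathcal W$, then
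$$\Pr[W'=W]\le\frac{I(W;W')+\ln2}{\ln|\mathcal W|}.$$
For a random vector $X$ and a fixed vector $v$, put
$$\|v\|_X=d_{TV}(X,X+v).$$
Then $\|v\|_X\le1$, $\|{-v}\|_X=\|v\|_X$ and $\|v+v'\|_X\le\|v\|_X+\|v'\|_X$.

## 3. UPPER BOUND

**Theorem 3 (Superposition Sketch).** *Let $G$ be abelian of order $n\ge2$, and let $m\le\operatorname{poly}(n)$. There is a linear fingerprint $F$ of size $O(\sqrt{D(G)}\log^2n)$ with the following property. For any $x,y\in[m]^G$ and $z\in\mathbb Z^G$, from $F(x)$, $F(y)$ and $z$ one can list the pairs $(g,h)$ with $z=\sigma^gx+\sigma^hy$, with probability $1-O(1/n)$.*

We assume that $n$ is large, since otherwise the file can be stored.

**Sketch Outline.** Let $T$ contain one character from each class, and let $A,B\subseteq G$ satisfy $A-B=G$. These sets are fixed in Lemma 4. Write $\hat x(\chi)=\sum_i x_i\chi(i)$. Shifting $x$ by $g$ multiplies $\hat x(\chi)$ by $\chi(g)$.

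1. *Initialization.* Pick a random prime $q$ from Lemma 2. Map $\mathbb Z[\zeta]$ to $\mathbb F_q$ by sending $\zeta$ to an element of order $n$. Pick independent uniform $\gamma_\chi\in\mathbb F_q$ and define
$$\phi(x)=\sum_{\chi\in T}\gamma_\chi\,\hat x(\chi)\in\mathbb F_q.$$
2. *Sketch construction.* Store linear functions of $x$ that determine $\phi(\sigma^ax)$ for every $a\in A\cup B$.
3. *Verification.* If $z\notin[2m]^G$, output no pairs. Otherwise, for each $(g,h)$ take fixed $a\in A$ and $b\in B$ with $a-b=g-h$. Output $(g,h)$ if
$$\phi(\sigma^{a-g}z)=\phi(\sigma^ax)+\phi(\sigma^by).$$

**Details and Analysis.** Suppose that a set is a union of $k$ cosets of a subgroup $M$, and that the characters in $T$ have at most $\ell$ distinct restrictions to $M$. For each coset $a+M$ and each restriction $\theta$, store
$$\sum_{\chi\in T:\ \chi|_M=\theta}\gamma_\chi\,\chi(a)\,\hat x(\chi).$$
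For $u\in M$, multiplying these values by $\theta(u)$ and summing over $\theta$ gives $\phi(\sigma^{a+u}x)$. We say that the set *costs* $k\ell$ field elements.

**Example 2.** *For $G=\mathbb Z_{210}$, let $A$ and $B$ be the subgroups of orders $6$ and $35$. With a product set $T$, each costs $4$, whereas $D(210)=16$.*

**Lemma 4.** *One can choose $T$, $A$ and $B$ so that $A-B=G$ and both sets cost $O(\sqrt{D(G)}\log n)$.*

*Proof.* Write $G=G_1\times\dots\times G_r$ as a product of Sylow subgroups. Classes of $G$ are products of classes of the factors, so $D:=D(G)=\prod_jD(G_j)$. Let $i$ be the first index with $D(G_1)\cdots D(G_i)\ge\sqrt D$. Put $P=\prod_{j<i}G_j$ and $Q=\prod_{j>i}G_j$. Then $D(P),D(Q)\le\sqrt D$.

Write $G_i=E\times H$, where $E$ is cyclic of the largest possible order $p^f$. The cyclic subgroups cover $G_i$ and each has at most $|E|$ elements. Hence $D(G_i)\ge|H|$, and so $D(P)\,|H|\,D(Q)\le D$.

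Let $T$ be a product of sets of class representatives for $P$, $G_i$ and $Q$. The group $E$ has $f+1$ classes. By raising each representative for $G_i$ to a suitable power coprime to $p$, we ensure that these representatives have at most $f+1$ restrictions to $E$.

Take any $A'\subseteq H$ of size $\min(|H|,\lceil\sqrt D/D(P)\rceil)$. In either case $|H|/|A'|\le\sqrt D/D(Q)$. By a union bound, $\lceil(1+\ln|H|)|H|/|A'|\rceil$ random elements of $H$ form a set $B'$ with $A'-B'=H$ with positive probability. Fix such a set and let
$$A=P+E+A',\qquad B=Q+B'.$$
Then $A-B=G$. The set $A$ costs at most $|A'|D(P)(f+1)$, and $B$ costs at most $|B'|D(Q)$. Both are $O(\sqrt D\log n)$. □

Each field element takes $O(\log n)$ bits, which gives the size bound. Soundness follows from the resultant argument of [1], phrased with norms.

**Lemma 5.** *If $v\ne0$ is an integer vector with entries of magnitude at most $2m$, then $\Pr[\phi(v)=0]=O(n^{-3})$.*

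*Proof.* Some $\hat v(\chi)\in\mathbb Z[\zeta]$ is non-zero. Applying an automorphism, we may assume $\chi\in T$. Its norm is a non-zero integer of magnitude at most $(2mn)^n$. If $\hat v(\chi)$ vanishes in $\mathbb F_q$, then $q$ divides this norm. That happens for at most $n\log_2(2mn)$ primes. For any other $q$, the value $\phi(v)$ is uniform in $\mathbb F_q$. □

The check for $(g,h)$ passes exactly when $\phi$ vanishes on $\sigma^{a-g}(z-\sigma^gx-\sigma^hy)$. Correct pairs always pass. Lemma 5 and a union bound over the $n^2$ pairs finish the proof of Theorem 3.

## 4. LOWER BOUNDS

We first derive the main theorem from a lemma on almost-periods. We then prove the lemma and apply it to XOR.

### 4.1 Superposition Lower Bound

**Theorem 6.** *Let $G$ be abelian of order $n\ge2$, and let $m\ge n^9$. If a fingerprint of size $s$ tests superpositions on $[m]^G$, with given or unknown shifts, then $D(G)=O(s^2\log n)$.*

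We state the lemma for any group $G$ of permutations of $n$ coordinates, and write $gx$ for the permuted vector. It covers two settings. Each has an ambient group $\Gamma$, a set of files $\Sigma$, and a notion of short vector that depends on an integer $J\ge3$.

- In the *integer setting*, $\Gamma=\mathbb Z^n$ and $\Sigma=[m]^n$. A vector $w$ is *short* if $\|w\|_1\le m/(nJ)$.
- In the *XOR setting*, $\Gamma=\Sigma=\mathbb F_2^n$, and every vector is short.

**Lemma 7 (Almost-Periods).** *Let $s\ge1$, $\kappa=48s$ and $J\ge3$. Partition $\Sigma\times\Sigma$ into at most $4^s$ rectangles, and let $R(x,y)$ be the one containing $(x,y)$. Suppose that functions $\psi_{R,g}:\Gamma\to\{0,1\}$ and a finitely supported random vector $\xi$ satisfy*
$$\mathbb E\big[\psi_{R(x,y),g}(x+gy)-\psi_{R(x,y),g}(x+gy+\xi)\big]\ge\tfrac14,\tag{1}$$
*where $x,y\in\Sigma$ and $g\in G$ are uniform and $x,y,g,\xi$ are independent. Then there is a random vector $X$ in $\Gamma$ such that:*

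1. *$\Pr_\xi\big[\|\xi\|_X>1/16\big]\ge1/16$.*
2. *Every finite set $\mathcal W$ of short vectors with $\ln|\mathcal W|\ge46\kappa^2\ln J$ contains distinct $w,w'$ with*
$$\sum_{g\in G}\|g(w-w')\|_X\le\frac{9\kappa|G|}{\sqrt J}.$$

The first property says that $X$ notices many errors. The second says that its shifts cannot tell many vectors apart. Ramanujan sums set these properties against each other.

*Proof of Theorem 6.* We may assume $n\ge144^2$, by adjusting the implied constant. We may also assume $\kappa^2\le n$, since $D(G)\le n$. Set $J=n^6$.

Let $\xi=n\,r_K$ for a uniformly random class $K$. The vector $x+\sigma^gy$ is always a superposition. The vector $x+\sigma^gy+\xi$ rarely is. Indeed, suppose it equals $\sigma^ax+\sigma^by$. Since $\xi\ne0$, we have $(a,b)\ne(0,g)$. Coordinate $0$ of the equation then prescribes the difference of two distinct entries of $x$, or of two distinct entries of $y$. This has probability at most $1/m$ for each pair $(a,b)$, and at most $n^{-7}$ in total.

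In either variant of the problem, the verifier's acceptance probabilities on these two distributions differ by at least $1/3-n^{-7}\ge1/4$. Fix all its random choices, including $F$, so that this remains true. The values of $(F(x),F(y))$ define at most $4^s$ rectangles, and the verifier's decisions satisfy (1).

Let $X$ be given by Lemma 7, and put
$$\mathcal K=\{K:\ \|n\,r_K\|_X>1/16\}.$$
Then $|\mathcal K|\ge D(G)/16$. Let $\mathcal W$ consist of the $2^{|\mathcal K|}$ subset sums of $\{r_K:K\in\mathcal K\}$. By Lemma 1, each has $\ell_1$ norm at most $n^2\le m/(nJ)$, so each is short.

Suppose that $\ln|\mathcal W|\ge46\kappa^2\ln J$, and take $w\ne w'$ from Lemma 7. For some $K\in\mathcal K$, the vector $r_K$ has coefficient $\pm1$ in $w-w'$. Lemma 1 gives
$$\sum_g r_K(g)\,\sigma^g(w-w')=\pm n\,r_K.$$
The coefficients $r_K(g)$ are integers of magnitude at most $n$, so
$$\|n\,r_K\|_X\le n\cdot\frac{9\kappa n}{\sqrt J}=\frac{9\kappa}{n}\le\frac9{\sqrt n}\le\frac1{16}.$$
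This contradicts $K\in\mathcal K$. Hence $|\mathcal K|\ln2<46\kappa^2\ln J$, and $D(G)=O(s^2\log n)$. □

The proof uses only the rectangle property. The bound therefore holds even if the owners of $x$ and $y$, who know neither $z$ nor the shifts, exchange $2s$ bits interactively and the verifier reads the transcript.

**Corollary 8.** *Let $m=n^9$.*

1. *For $k\times k$ images, where $n=k^2$, the optimal size for testing superpositions is $\sqrt k$ up to polylogarithmic factors.*
2. *For strings, suppose that $z\in[2m]^n$ is also fingerprinted. The optimal size is $O(\log n)$ for prime $n$, and $n^{\Omega(1/\log\log n)}$ when $n$ is a product of the first primes.*

*Proof.* For $d\mid k$, the group $\mathbb Z_k^2$ has $d\prod_{p\mid d}(1+1/p)$ cyclic subgroups of order $d$. Summing gives $k\le D(\mathbb Z_k^2)\le k(1+\ln k)^2$. Theorems 3 and 6 give the first part.

For prime $n$ we have $|T|=2$. Each player sends both values $\hat x(\chi)\in\mathbb F_q$ for their file, as in [1]. These determine $\phi$ on every shift, so the verification of Section 3 applies. For a product of the first primes, $D(n)=n^{\Omega(1/\log\log n)}$. Theorem 6 applies because a verifier holding $z$ can compute its fingerprint. □

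### 4.2 Finding Almost-Periods

We now prove Lemma 7. Put $\eta=1/J$.

**Charging for Entropy.** In the integer setting, let
$$V(v)=\frac nm\sum_i\operatorname{dist}(v_i,[m]).$$
In the XOR setting, let $V=0$. In both cases $V$ vanishes on $\Sigma$, and adding or subtracting a permuted short vector changes $V$ by at most $\eta$.

Let $N=\sum_{v\in\Gamma}e^{-V(v)}$. In the integer setting $N\le(m+2m/n)^n$, so in both settings $N\le e^2|\Sigma|$. Define the *charge* of a random vector by
$$C(X)=\ln N-H(X)+\mathbb E\,V(X).$$
This is the divergence of $X$ from the distribution $e^{-V}/N$, so $C(X)\ge0$.

For a rectangle $R$, let $\Psi_{R,g}(v)=\psi_{R,g}(v)-\mathbb E_\xi\,\psi_{R,g}(v+\xi)$, which lies in $[-1,1]$. For independent $X,Y$, define
$$\Phi_R(X,Y)=\mathbb E_g\,\mathbb E\,\Psi_{R,g}(X+gY),\qquad\tau_R(X,Y)=\kappa\,\Phi_R(X,Y)-C(X)-C(Y).$$

Draw $R=R(x,y)$ at random and let $X_R,Y_R$ be uniform on its two sides. Their total charge is at most $4+\ln(1/\Pr[R])$. Its expectation is at most $4+s\ln4\le6s=\kappa/8$. By (1), the expectation of $\Phi_R(X_R,Y_R)$ is at least $1/4$. So some $R$ has $\tau_R(X_R,Y_R)\ge\kappa/8$. Fix this $R$ and drop it from the notation.

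We have $\tau\le\kappa$ for all pairs of finitely supported distributions on $\Gamma$. Choose a pair $X,Y$ with
$$\tau(X,Y)\ge\max(\kappa/8,\ \sup\tau-\eta).\tag{2}$$
Then $\Phi(X,Y)\ge1/8$ and $C(X)+C(Y)\le\kappa$.

Replacing $X$ by $X+\xi$ changes the expectation of a $\{0,1\}$-valued function of $X+gY$ by at most $\|\xi\|_X$. Hence $\mathbb E_\xi\|\xi\|_X\ge\Phi(X,Y)\ge1/8$. Since $\|\xi\|_X\le1$, property 1 follows.

**The Hidden Vector.** Fix a set $\mathcal W$ as in property 2, and let $W$ be uniform on it. One *round* reveals
$$(g,\ W+gX,\ h,\ W-hY),$$
using fresh uniform $g,h\in G$ and fresh independent copies of $X$ and $Y$. Let $\mathcal F_j$ be the outcome of the first $j$ rounds.

For fixed $g,h$, let $B_g=W+gX$ and $B'_h=W-hY$, again with fresh copies. Define
$$\begin{aligned}u_j(g)&=I(W;B_g\mid\mathcal F_j)=H(B_g\mid\mathcal F_j)-H(X),\\u'_j(h)&=I(W;B'_h\mid\mathcal F_j)=H(B'_h\mid\mathcal F_j)-H(Y),\\\iota_j(g,h)&=I(B_g;B'_h\mid\mathcal F_j).\end{aligned}$$
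Write $u_j,u'_j,\iota_j$ for their averages over $g$ and $h$, and put $U_j=u_j+u'_j$.

**Claim 9.** $U_{j+1}\le U_j-2\iota_j$.

*Proof.* Round $j+1$ contains an observation of the form $(h,B'_h)$. Conditioning reduces entropy, so
$$H(B_g\mid\mathcal F_{j+1})\le\mathbb E_h\,H(B_g\mid\mathcal F_j,B'_h)=H(B_g\mid\mathcal F_j)-\mathbb E_h\,\iota_j(g,h).$$
Averaging over $g$ gives $u_{j+1}\le u_j-\iota_j$. Symmetrically, $u'_{j+1}\le u'_j-\iota_j$. □

**Claim 10.** $U_j\le2\kappa\sqrt{2\iota_j}+6\eta$.

*Proof.* Let $W'$ be a conditionally independent copy of $W$ given $\mathcal F_j$, and let $\Delta=W-W'$. Take $X,Y$ independent of these variables.

Given $\mathcal F_j$, the pair $(W+gX,\ W'-hY)$ has independent components with the same marginals as $(B_g,B'_h)$. The divergence of $(\mathcal F_j,B_g,B'_h)$ from $(\mathcal F_j,W+gX,W'-hY)$ is therefore $\iota_j(g,h)$. Subtracting the last component from the middle one and applying Pinsker's inequality gives
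$$d_{TV}(gX+hY,\ gX+hY+\Delta)\le\sqrt{\iota_j(g,h)/2}.\tag{3}$$

Fix $g$ and consider the blurred vector $X'=X+g^{-1}\Delta$. Apply $g^{-1}$ to both vectors in (3). For uniform $h$, the element $g^{-1}h$ is uniform. Since $|\Psi|\le1$, we obtain
$$\Phi(X',Y)\ge\Phi(X,Y)-\mathbb E_h\sqrt{2\iota_j(g,h)}.$$
On the other hand,
$$H(X')=H(gX+W-W')\ge H(gX+W\mid\mathcal F_j,W')=H(X)+u_j(g).$$
Both $W$ and $W'$ are short, so $\mathbb E\,V(X')\le\mathbb E\,V(X)+2\eta$. Thus $C(X')\le C(X)-u_j(g)+2\eta$.

By (2) we have $\tau(X',Y)\le\tau(X,Y)+\eta$. Consequently,
$$u_j(g)\le\kappa\,\mathbb E_h\sqrt{2\iota_j(g,h)}+3\eta.$$
Averaging over $g$ and using concavity gives $u_j\le\kappa\sqrt{2\iota_j}+3\eta$.

For $u'_j$, fix $h$ and use $Y'=Y+h^{-1}\Delta$. Again $gX+hY'=gX+hY+\Delta$, so (3) applies, now with $g$ uniform. Also
$$H(Y')\ge H(hY-W'\mid\mathcal F_j,W)=H(Y)+u'_j(h).$$
The same steps give $u'_j\le\kappa\sqrt{2\iota_j}+3\eta$. □

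**Solving the Recurrence.** Put $a_j=U_j-6\eta$. This sequence is non-increasing by Claim 9. If $a_{j+1}>0$, the two claims give $a_j-a_{j+1}\ge a_j^2/(4\kappa^2)$, and hence
$$\frac1{a_{j+1}}-\frac1{a_j}=\frac{a_j-a_{j+1}}{a_ja_{j+1}}\ge\frac1{4\kappa^2}.$$
It follows that $a_j\le4\kappa^2/j$ for every $j\ge1$. Therefore
$$U_j\le\frac{4\kappa^2}j+\frac6J\le\frac{10\kappa^2}j\qquad(1\le j\le J).\tag{4}$$

For $j=0$, we have $u_0(g)=H(X+g^{-1}W)-H(X)$. The inequality $C(X+g^{-1}W)\ge0$ bounds this by $C(X)+\eta$. Likewise $u'_0(h)\le C(Y)+\eta$. So $U_0\le\kappa+2\eta\le2\kappa^2$.

Round $j+1$ reveals
$$\mathbb E_{g,h}\,H(B_g,B'_h\mid\mathcal F_j)-H(X)-H(Y)\le U_j$$
nats about $W$. By the chain rule and (4),
$$I(W;\mathcal F_J)\le2\kappa^2+10\kappa^2(1+\ln J)\le22\kappa^2\ln J.\tag{5}$$

**Extracting a Pair.** Now let $W'$ be a conditionally independent copy of $W$ given $\mathcal F_J$. By (5), data processing and Fano's inequality,
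$$\Pr[W'=W]\le\frac{22\kappa^2\ln J+\ln2}{46\kappa^2\ln J}\le\frac12.$$

The quantity $u_J(g)$ is the average, over $(\mathcal F_J,W)$, of the divergence of the law of $B_g$ given $W$ from its law given $\mathcal F_J$. By Pinsker's inequality and concavity, these two laws are at average distance at most $\sqrt{u_J(g)/2}$. The same holds with $W'$ in place of $W$.

For fixed $w,w'$ we have $d_{TV}(w+gX,\ w'+gX)=\|g^{-1}(w-w')\|_X$. The triangle inequality and (4) therefore give
$$\mathbb E_{W,W'}\,\mathbb E_g\,\|g^{-1}(W-W')\|_X\le\sqrt{2u_J}\le\kappa\sqrt{20/J}.$$
Conditioning on $W\ne W'$ at most doubles this expectation. Since $2\sqrt{20}<9$, some pair $w\ne w'$ satisfies property 2. This proves Lemma 7. □

### 4.3 From One Addition to Many

Over $\mathbb F_2$ the almost-periods can be assembled into the kernel of a linear fingerprint. Here $G$ need not be abelian.

**Theorem 11.** *Let $G$ be a group of permutations of the coordinates of $\mathbb F_2^n$, where $n\ge2$. Suppose that a fingerprint $F$ of size $s$ lets a verifier holding $F(x),F(y),z,g,h$ decide whether $z=gx+hy$, with probability at least $2/3$. Then there is a random linear map $L$ with $O(s^2\log(n|G|))$ output bits such that:*

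1. *Fingerprint: For $x\ne y$, we have $L(x)\ne L(y)$ with probability at least $2/3$.*
2. *Homomorphism: $L(x)$ and $g\in G$ determine $L(gx)$.*

*Proof.* If $\kappa>n$, let $L$ be the identity. Otherwise set $J=(144n^2|G|)^2$, and let $\xi$ have any distribution on non-zero vectors. As before, we can fix the randomness so that (1) holds. Take $X$ from Lemma 7, and let $\Lambda$ be the span of
$$S=\Big\{v:\ \sum_{g\in G}\|gv\|_X\le\frac1{16n}\Big\}.$$
Both $S$ and $\Lambda$ are $G$-invariant.

No two distinct vectors in a linear complement of $\Lambda$ differ by an element of $S$. Since $9\kappa|G|/\sqrt J\le1/(16n)$, property 2 shows that $\Lambda$ has codimension less than $46\kappa^2\log_2J$.

Every $v\in\Lambda$ is a sum of at most $n$ elements of $S$, so $\|v\|_X\le1/16$. Property 1 now gives $\Pr[\xi\notin\Lambda]\ge1/16$.

The distribution of $\xi$ was arbitrary. By the minimax theorem, there is a distribution on invariant subspaces with the same codimension bound that avoids each fixed non-zero vector with probability at least $1/16$. Intersect $18$ independent samples and let $L$ be the quotient map. Invariance gives the homomorphism property, and $(15/16)^{18}<1/3$ gives the fingerprint property. □

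**Corollary 12.** *For cyclic shifts of $\mathbb F_2^n$ and every $n\ge2$, the optimal size for testing superpositions with given shifts lies between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n)$. Linear shift-homomorphic fingerprints on $\mathbb F_2^n$ need at least $2n/3$ bits.*

*Proof.* The kernel of a linear shift-homomorphic map is an ideal $(f)$ of $\mathbb F_2[t]/(t^n-1)$, where $f$ divides $t^n-1$. Its codimension is $\deg f$. Factor $t^n-1=\prod_ip_i^{e_i}$ into irreducibles. The non-zero vector $(t^n-1)/p_i$ lies outside $(f)$ only if $p_i^{e_i}$ divides $f$. Each of these events must have probability at least $2/3$, so $\mathbb E\deg f\ge2n/3$. This proves the second statement, and Theorem 11 then gives the lower bound in the first.

For the upper bound, let $k=\lceil\sqrt n\rceil$, $A=\{0,\dots,k-1\}$ and $B=\{0,k,\dots,(k-1)k\}$, so that $A-B=\mathbb Z_n$. Let $\phi$ consist of two random parities. Store $\phi(\sigma^ax)$ for $a\in A\cup B$ and use the check of Section 3. A false equation passes with probability $1/4$. □

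Thus the square in Theorem 11 cannot be improved, and under XOR no choice of length makes the problem cheap.

## 5. CONCLUSIONS AND OPEN QUESTIONS

Over large polynomial alphabets, verifying one sum of two shifted files costs about $\sqrt{D(n)}$ bits, whatever the form of the fingerprint. We leave three questions open.

First, our lower bound needs room to translate files inside the alphabet. We do not know whether it holds for binary files added over the integers.

Second, when $z$ is also fingerprinted, our results and those of [1] place the optimal size between $\sqrt{D(n)}$ and $D(n)$, up to polylogarithmic factors. We have not determined the exponent.

Third, one can ask about sums of $k$ shifted files, with $z$ again given in full. We conjecture that for fixed $k$ and large polynomial alphabets the answer is $D(n)^{1-1/k}$, up to polylogarithmic factors. The bound of [1] would then be the limit as the number of additions grows.
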